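# The Maximal Order of Jarratt-Type Weight Function Methods at a Simple Root of a Quadratic System Is Four, Six, or Infinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-step methods that use one function value and two Jacobians, with a weight given by any convergent power series in the quotient of the Jacobians. For a single quadratic equation, suitable weights are known to give arbitrarily high order. We determine the best local order at a simple root of every real or complex quadratic system, allowing the weight to be fitted to the system. This order is four, six, or infinity, and in the last case one step gives the exact root from all nearby points. The cases are distinguished by identities in a commutative algebra defined by the second derivative. If the system has a second complex root, order four can be exceeded exactly when this algebra is power-associative. Examples show that all three values occur.

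## 1. Introduction

Many variants of Newton's method for the nonlinear system

$$F(X)=0 \tag{1}$$

gain accuracy from a second evaluation of the Jacobian. Following Jarratt [1], Singh and Jaiswal [2] studied methods of the form

$$
\begin{aligned}
Y^{(k)}&=X^{(k)}-a\,F'(X^{(k)})^{-1}F(X^{(k)}),\\
X^{(k+1)}&=X^{(k)}-W(t)\,F'(X^{(k)})^{-1}F(X^{(k)}),
\end{aligned}\tag{2}
$$

where $t=F'(X^{(k)})^{-1}F'(Y^{(k)})$. They obtained scalar methods of orders three and four and extended two of them to systems. Their conditions leave all derivatives of $W$ beyond the second free. We ask how much this freedom can achieve on a given system.

No choice gives order above four for all equations. This is a case of the Kung–Traub conjecture [3], for which proofs have recently been given by Colbrook [4] and, in a version for systems, by Castro Marín [5]. Such worst-case bounds do not limit the order on a particular equation. Indeed, Babajee [6] and Ahmad (see [7]) found weights of arbitrarily high order for scalar quadratic equations and proposed their use for quadratic systems.

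We settle the question for every quadratic system with a simple root $\xi$. Define a commutative product by $xy=\frac12F'(\xi)^{-1}F''(x,y)$, and put $x^{j+1}=xx^j$. The answer depends on whether there is a constant $\mu$ such that

$$x^2x^2=\mu x^4\quad\text{for all }x. \tag{3}$$

* If there is no such $\mu$, the maximal order of (2) is **four** (Theorem 4).
* If (3) holds with $\mu=4$ or $\mu^3=16$, and $x^3x^3$ is not identically zero, it is **six** (Theorem 5).
* In all other cases, some weight gives the **exact root in one step** from all nearby points (Theorem 7).

Thus, if order five is attainable on a quadratic system, so is order six. If order seven is attainable, so is the exact solution.

Attaching an algebra to a quadratic map is an idea of Markus [8], and the need to distinguish products such as $x^2x^2$ and $x^4$ is familiar from Runge–Kutta theory [9]. For $\mu=1$ we use a theorem of Albert [10]. Commutative identities of degree four were studied in [11, 12], and nilpotency results for the limiting identity $x^4=0$ appear in [13]. For $\mu\ne0,1$ we prove the algebraic result that we need in Lemma 6.

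Section 2 contains the classification. Section 3 treats systems with several roots, and Section 4 gives examples.

## 2. Methods and Convergence Analysis

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. Unless stated otherwise, $F:\mathbb K^n\to\mathbb K^n$ is a polynomial map of degree at most two, $F(\xi)=0$, and $F'(\xi)$ is invertible. In (2), $a\in\mathbb K$ is nonzero and $W$ is a power series about $1$ with coefficients in $\mathbb K$ and positive radius of convergence.

*Definition 1.* Let $E(x)=X^{(k+1)}-\xi$ when $X^{(k)}=\xi+x$. This map is analytic near $0$. The *order* of (2) is the largest $p$ for which $E(x)=O(\|x\|^p)$. If $E$ vanishes near $0$, the method is *exact* and its order is infinite. The *maximal order* $p^*$ is the supremum of the orders over all $a$ and $W$, for fixed $F$ and $\xi$.

The order is thus required uniformly near $\xi$. Individual sequences may converge faster.

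*Definition 2.* The *algebra of the system* is $\mathbb K^n$ with the product $xy=\frac12F'(\xi)^{-1}F''(x,y)$. It is *power-associative* if every element generates an associative subalgebra. A number $\mu$ is *exceptional* if $\mu=4$ or $\mu^3=16$.

We write $L_xy=xy$, and $e_j$ for the polynomial map $x\mapsto x^j$. Maps are multiplied pointwise, and equations between them are identities in $x$. Let $H_m$ be the linear span of all products of $m$ factors $e_1$, with any bracketing. Then $H_m=\mathbb Ke_m$ for $m\le3$, and $H_m=\sum_{0<i<m}H_iH_{m-i}$ for $m\ge2$.

### 2.1. The Error Equation

We have $F(\xi+x)=F'(\xi)(x+x^2)$ and $F'(\xi+x)=F'(\xi)(I+2L_x)$. The error of Newton's method and the Newton correction are therefore

$$N=(I+2L_x)^{-1}x^2=e_2-2e_3+4e_4-\cdots,\qquad u=x-N. \tag{4}$$

Put $M=(I+2L_x)^{-1}L_u$ and $v_j=M^{j-1}u$. Then $t=I-2aM$. We describe the weight by numbers $d_j$, defined through

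$$w(z):=W(1-2az)=\frac{1-z}{1-2z}+\sum_{j\ge1}d_jz^{j-1}. \tag{5}$$

Every convergent series $w$ is available for every $a\neq0$. Jarratt's method has $a=2/3$ and all $d_j=0$.

**Lemma 3.** *The error of (2) is*

$$E=(I+2L_N)^{-1}N^2-\sum_{j\ge1}d_jv_j. \tag{6}$$

*Its homogeneous term $E_m$ of degree $m$ is a combination of the products spanning $H_m$, with coefficients depending only on $d_1,\dots,d_m$. The number $d_m$ enters $E_m$ only through $-d_me_m$.*

*Proof.* We have $E=x-w(M)u$ and $(I+2L_x)(I-2M)=I+2L_N$. Moreover,

$$(I+2L_x)\big[(I-2M)x-(I-M)u\big]=2Nx-x^2+u^2=N^2.$$

This gives (6). The remaining statements follow by expanding the inverses in geometric series, since $v_j=e_j+O(\|x\|^{j+1})$. □

The first term of (6) is the error after two Newton steps. This is a known property of the super-Halley method, which agrees with Jarratt's method on quadratic maps; compare [14].

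### 2.2. Systems of Maximal Order Four

**Theorem 4.** *If (3) holds for no $\mu\in\mathbb K$, then $p^*=4$.*

*Proof.* For any quadratic system, $d_1=d_2=d_3=0$ gives

$$E(x)=x^2x^2-d_4x^4+O(\|x\|^5), \tag{7}$$

so $p^*\ge4$. If $e_3=0$, differentiating $x^3=0$ in the direction $x^2$ gives $x^2x^2=-2x^4$, contrary to the hypothesis. Hence $e_1,e_2,e_3$ are nonzero. By (6), order at least four forces $d_1=d_2=d_3=0$. The leading term in (7) is then nonzero for every $d_4$. □

### 2.3. Systems of Maximal Order Six

Assume (3), so that $H_4=\mathbb Ke_4$. Write $\langle q,r,s\rangle=q(rs)+r(qs)+s(qr)$. Then

$$
\begin{aligned}
&4\big[(qr)(sy)+(qs)(ry)+(rs)(qy)\big]\\
&\quad=\mu\big[q\langle r,s,y\rangle+r\langle q,s,y\rangle+s\langle q,r,y\rangle+y\langle q,r,s\rangle\big],
\end{aligned}\tag{8}
$$

because both sides are symmetric and four-linear, and they agree on the diagonal. We denote by $[ijkl]$ the relation obtained by substituting $e_i,e_j,e_k,e_l$ in (8). With

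$$f=e_2e_3,\qquad g=e_1f,\qquad h=e_2e_4,\qquad \ell=e_3e_3,$$

the relations of degrees five and six are

$$
\begin{aligned}
&[1112]:&(4-\mu)f&=\mu(\mu+2)e_5,\\
&[1113]:&4h-\mu\ell&=\mu(g+2e_6),\\
&[1122]:&4\ell-\mu^2h&=\mu(2g+\mu e_6).
\end{aligned}\tag{9}
$$

For $\mu\neq4$ we put $\alpha=\mu(\mu+2)/(4-\mu)$. Then $f=\alpha e_5$ and $g=\alpha e_6$.

**Theorem 5.** *Let (3) hold with an exceptional $\mu$. The weight*

$$w(z)=1+z+2z^2+(4+\mu)z^3+(8+6\mu)z^4 \tag{10}$$

*has the error equation*

$$E(x)=-\tfrac12\mu^2\,x^3x^3+O(\|x\|^7). \tag{11}$$

*If $x^3x^3$ is not identically zero, then $p^*=6$.*

*Proof.* For $\mu=4$, the relations (9) give

$$e_5=e_6=0,\qquad g=-\ell/2,\qquad h=\ell/2. \tag{12}$$

For $\mu^3=16$, add $\mu^2$ times the second relation to four times the third. The result is $12\mu^2(\mu+4)e_6/(4-\mu)=0$. Hence

$$e_6=g=0,\qquad h=\mu\ell/4. \tag{13}$$

In both cases $H_6=\mathbb K\ell$.

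From (4) and the recurrence $v_{j+1}=xv_j-Nv_j-2xv_{j+1}$, we obtain the following expansions, where dots denote terms of higher degree:

$$
\begin{aligned}
v_1&=e_1-e_2+2e_3+\cdots,\\
v_2&=e_2-4e_3+(12+\mu)e_4+\cdots,\\
v_3&=e_3-(6+\mu)e_4+\big[(24+3\mu)e_5+6f\big]+\cdots,\\
v_4&=e_4-\big[(8+\mu)e_5+f\big]+\big[(40+5\mu)e_6+8g+(6+\mu)h+2\ell\big]+\cdots,\\
v_5&=e_5-\big[(10+\mu)e_6+g+h\big]+\cdots.
\end{aligned}
$$

Also,

$$(I+2L_N)^{-1}N^2=\mu e_4-4f+\big[4\ell+(8-2\mu)h\big]+\cdots.$$

Let $d_1=d_2=d_3=0$ and $d_4=\mu$. Then $E_m=0$ for $m\le4$. Using (9) and $e_6=0$, we get

$$
\begin{aligned}
E_5&=(6\mu-d_5)e_5,\\
E_6&=(4-2\mu)\ell+(8-8\mu-\mu^2)h-8\mu g+d_5(g+h).
\end{aligned}\tag{14}
$$

The weight (10) has these values of $d_1,\dots,d_4$ and has $d_5=6\mu$. Substituting (12) or (13) proves (11).

Now let $\ell\ne0$, and suppose that some weight has order at least seven. Since $h\ne0$, the maps $e_1,\dots,e_4$ are nonzero. Thus $d_1=d_2=d_3=0$ and $d_4=\mu$, so (14) applies.

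If $\mu=4$, then $E_6=-8\ell\neq0$ for every $d_5$, a contradiction.

If $\mu^3=16$, the derivative of $x^5$ in the direction $x^2$ is $h+g+(\mu+2)e_6=h\ne0$. Hence $e_5\ne0$, and $E_5=0$ forces $d_5=6\mu$. Then $E_6=-\mu^2\ell/2\ne0$, again a contradiction. □

### 2.4. Systems Solved in One Step

**Lemma 6.** *Let (3) hold with $\mu\ne0,1$.*

*(a) If $\mu$ is exceptional and $\ell=0$, then $H_m=0$ for $m\ge6$.*

*(b) If $\mu$ is not exceptional, then $H_m=\mathbb Ke_m$ for $m\le7$ and $H_m=0$ for $m\ge8$.*

*Proof. Step 1: propagation of zeros.* Call a degree $i\ge3$ *reducible* if $H_i$ is spanned by brackets $\langle q,r,s\rangle$ of powers $e_j$ with total degree $i$. This includes the case $H_i=0$.

Let $i<m$ be reducible, and suppose that $H_jH_{m-j}=0$ for all $j<i$. Apply (8) to such $q,r,s$ and to $y\in H_{m-i}$. Every term except $\mu y\langle q,r,s\rangle$ vanishes by assumption, so $H_iH_{m-i}=0$. Induction on $i$ gives the following rule.

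> **(P)** If $H_{m-1}=H_{m-2}=0$, and each $i$ with $3\le i<m$ is reducible or satisfies $H_{m-i}=0$, then $H_m=0$.

We have

$$
\begin{aligned}
\langle e_1,e_1,e_1\rangle&=3e_3,&\langle e_1,e_1,e_2\rangle&=(\mu+2)e_4,\\
\langle e_1,e_1,e_3\rangle&=2e_5+f,&\langle e_1,e_2,e_2\rangle&=\mu e_5+2f.
\end{aligned}
$$

Thus degrees three and five are reducible (recall that $e_5=0$ when $\mu=4$). Degree four is reducible if $\mu\ne-2$.

*Step 2: proof of (a).* Put $P=e_2e_5$ and $Q=e_3e_4$. By (12) and (13), $H_6=0$, so $H_7$ is spanned by $P$, $Q$, and $e_2f$. The relations $[1114]$ and $[1222]$ read

$$4P=\mu Q,\qquad 4Q=\mu P+2e_2f.$$

If $\mu=4$, then $P=0$, and all three products vanish. If $\mu^3=16$, then $e_2f=\alpha P$, and the determinant of the two equations is $8(6-2\mu-\mu^2)/(4-\mu)$. It is nonzero because $\mu$ has degree three over $\mathbb Q$. Hence $H_7=0$, and (P) proves (a).

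*Step 3: degrees up to seven.* From now on, $\mu$ is not exceptional. Put $D=(4-\mu)(16-\mu^3)$. Solving (9) gives $h=\beta e_6$ and $\ell=\gamma e_6$, where

$$\beta=\frac{\mu(\mu^3+12\mu^2+32)}{D},\qquad \gamma=\frac{\mu^2(\mu^3+12\mu+32)}{D}.$$

Thus $H_5=\mathbb Ke_5$ and $H_6=\mathbb Ke_6$. Degree six is reducible, since $\langle e_1,e_1,e_4\rangle=(2+\beta)e_6$ and $\langle e_2,e_2,e_2\rangle=3\mu\beta e_6$.

With $\sigma=\alpha+\beta+\gamma$, the relations of degree seven are

$$
\begin{aligned}
&[1114]:&4P-\mu Q&=\mu(2+\beta)e_7,\\
&[1123]:&\mu^2P+(8-2\mu-\mu^2)Q&=2\mu\sigma e_7,\\
&[1222]:&-(\mu+2\alpha)P+4Q&=\mu\beta e_7.
\end{aligned}\tag{15}
$$

The minors of the left side, indexed by pairs of rows, are

$$
\begin{aligned}
\Delta_{12}&=(4-\mu)(8-\mu^2),\\
\Delta_{13}&=(64-16\mu-8\mu^2-\mu^3)/(4-\mu),\\
\Delta_{23}&=\mu(64+8\mu-14\mu^2-\mu^3)/(4-\mu).
\end{aligned}
$$

If $\Delta_{12}=0$, then $\Delta_{13}=-24\mu/(4-\mu)\ne0$. Two of the equations can therefore be solved as $P=\delta e_7$ and $Q=\varepsilon e_7$. This proves $H_7=\mathbb Ke_7$.

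Since $D(2+\beta)=3\mu^4+4\mu^3+128$ and $D\sigma=\mu(64+48\mu+24\mu^2-\mu^3)$, the augmented matrix of (15) has determinant

$$\mu\big[(2+\beta)\Delta_{23}-2\sigma\Delta_{13}+\beta\Delta_{12}\big]=\frac{4\mu^2(\mu-1)(\mu+2)\chi(\mu)}{D}, \tag{16}$$

where $\chi(\mu)=\mu^4+16\mu^3+32\mu^2+64\mu-128$.

*Step 4: relations of degrees eight and nine.* The space $H_8$ is spanned by $e_8$, $R=e_2e_6$, $S=e_3e_5$, and $T=e_4e_4$. They satisfy

$$
\begin{aligned}
&[1115]:&4R-\mu S&=\mu(2+\delta)e_8,\\
&[2222]:&T-\beta R&=0,\\
&[1133]:&2\gamma R-\mu(2+\alpha)S+4T&=\mu(\gamma+2\varepsilon)e_8,\\
&[1124]:&\big(4\beta-\mu(2+\beta)\big)R+8S-\mu(2+\mu)T&=2\mu(\beta+\delta+\varepsilon)e_8,\\
&[1223]:&-2\sigma R+(\mu+4)S+4T&=(2\alpha\delta+\mu\varepsilon)e_8.
\end{aligned}\tag{17}
$$

If $H_8=0$, then $H_9$ is spanned by $U_i=e_ie_{9-i}$ for $i=2,3,4$, and

$$
\begin{aligned}
&[1116]:&4U_2&=\mu U_3,\\
&[1125]:&\big(4\delta-\mu(2+\delta)\big)U_2+8U_3&=\mu(2+\mu)U_4,\\
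&[1134]:&4\varepsilon U_2+\big(8-\mu(2+\alpha)\big)U_4&=\mu(2+\beta)U_3.
\end{aligned}\tag{18}
$$

*Step 5: $\mu\ne-2$ and $\chi(\mu)\ne0$.* By (16), $e_7=0$, so $H_7=0$ and $e_8=0$. Put $\rho=S/4$. The first two equations of (17) give $R=\mu\rho$ and $T=\mu\beta\rho$. Up to nonzero factors, the third and fifth become

$$(3\mu^5+2\mu^4+52\mu^3+64\mu-256)\rho=0,\qquad(\mu+4)(5\mu^3-32)\rho=0.$$

The quintic does not vanish at $-4$. By Gauss's lemma, it is not divisible by the irreducible polynomial $5\mu^3-32$, since $5\nmid3$. Hence $\rho=0$ and $H_8=0$. Rule (P) handles all higher degrees.

*Step 6: $\mu=-2$.* Here $(\alpha,\beta,\gamma,\delta,\varepsilon)=(0,-1,0,-1,1)$. The first three equations of (17) give $R=T=0$ and $S=-e_8$. The fourth gives $12e_8=0$, so $H_8=0$. Equations (18) become

$$U_3=-2U_2,\qquad U_2=4U_3,\qquad 2U_2+U_3+6U_4=0,$$

so $H_9=0$.

Take $m=10$ and then $m=11$, and now write $U_i=e_ie_{m-i}$. Step 1 gives $H_iH_{m-i}=0$ for $i\le3$, so $U_4$ and $U_5$ span $H_m$. The relation $[1,1,3,m-5]$ gives $U_5=-2U_4$. For $m=10$, $[1144]$ gives $U_4=-2U_5$. For $m=11$, $[1145]$ gives $U_4=-5U_5$. Thus $H_{10}=H_{11}=0$.

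Degree seven is reducible, because $\langle e_1,e_1,e_5\rangle=(2+\delta)e_7$. For $m\ge12$ we have $H_{m-4}=0$ by induction, so (P) applies.

*Step 7: $\chi(\mu)=0$.* The polynomial $\chi$ is irreducible over $\mathbb Q$, by Eisenstein's criterion applied to

$$-s^4\chi(4/s)/128=s^4-2s^3-4s^2-8s-2.$$

Since $\chi(-1)=-175$, there is a ring homomorphism $\mathbb Z[\mu]\to\mathbb F_7$ with $\mu\mapsto-1$. It extends to fractions whose denominators have nonzero image. A determinant with nonzero image is itself nonzero, so we may test our linear systems in $\mathbb F_7$.

We have $D\mapsto1$ and $\Delta_{13}\mapsto2$. Taking $\delta$ and $\varepsilon$ from the first and third equations of (15), we find

$$(\alpha,\beta,\gamma,\delta,\varepsilon)\mapsto(-3,-1,-2,1,2).$$

Regard $R,S,T,e_8$ as unknowns. The first four equations of (17) reduce to

$$4R+S=-3e_8,\quad T=-R,\quad4R+S-4T=2e_8,\quad-3R+S+T=3e_8.$$

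The first three give $R=3e_8$ and $S=-e_8$, and the last then gives $2e_8=0$. The system (18) reduces to

$$4U_2+U_3=0,\qquad U_3+U_4=0,\qquad U_2+U_3=0.$$

Both reduced systems are nonsingular, so $H_8=H_9=0$. Finally, $2+\delta\mapsto3$, so degree seven is reducible and (P) completes the proof. □

**Theorem 7.** *Let (3) hold. If $\mu$ is exceptional, assume also that $x^3x^3=0$ for all $x$. Then, for every $a\ne0$, some weight makes (2) exact. One may take*

$$w(z)=\frac{1-z}{1-2z}\quad\text{if }\mu=0,\qquad w(z)=\frac{2}{1+\sqrt{1-4z}}\quad\text{if }\mu=1, \tag{19}$$

*and a polynomial of degree at most six otherwise.*

*Proof. Case 1: $\mu=0$.* The relation $[1,1,1,j-1]$ gives $e_2e_j=0$ for $j\ge2$. For $i,j\ge3$, the relation $[1,1,i-1,j-1]$ gives $2e_ie_j=-e_2(e_{i-1}e_{j-1})$. By induction, $e_ie_j=0$ for all $i,j\ge2$. Hence $N^2=0$, and (6) vanishes when all $d_j=0$.

*Case 2: $\mu=1$.* Albert's theorem [10] states that a commutative algebra over a field of characteristic zero is power-associative if it satisfies $x^2x^2=x^4$. By Lemma 3, it follows that $E_m=\kappa_mx^m$, where $\kappa_m$ is the corresponding error coefficient for the scalar equation $x+x^2=0$. For that equation,

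$$u=\frac{x+x^2}{1+2x},\qquad1-4M=\frac1{(1+2x)^2}.$$

The second weight in (19) gives $w(M)u=x$, so every $\kappa_m$ is zero.

*Case 3: $\mu$ exceptional.* The weight (10) has $E_m=0$ for $m\le5$, and Lemma 6(a) gives $E_m=0$ for $m\ge6$.

*Case 4: all other $\mu$.* By Lemmas 3 and 6(b), we can choose $d_1,\dots,d_7$ successively so that $E_1=\dots=E_7=0$. This fixes $w$ through degree six, and we take $w$ to be that polynomial. All further terms lie in $H_m=0$. □

For $a=2/3$, the weights (19) are Jarratt's weight $(3t+1)/(6t-2)$ and

$$W_E(t)=\frac2{1+\sqrt{3t-2}}.$$

On scalar quadratics the latter gives Euler's classical square root method [15].

*Remark 8.* The upper bounds in Theorems 4 and 5 apply to every step of the form $X-w(M)u$ with $w$ analytic at $0$. This includes methods of Chebyshev–Halley type, since $F'(X)^{-1}F''(u,\cdot)=2M$. It also includes methods that combine, through power series weights, further evaluations at fixed nodes $b$ on the Newton line, since

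$$F'(X)^{-1}F'(X-bu)=I-2bM,\qquad F'(X)^{-1}F(X-bu)=(1-b)u+b^2Mu.$$

**Corollary 9.** *Suppose that (2) has order $p\ge5$ at the root $0$ of the scalar equation $x+x^2=0$. At a simple root of a quadratic system, its order is at least $p$ if the algebra is power-associative, and exactly four otherwise.*

*Proof.* The scalar hypothesis forces $d_1=d_2=d_3=0$ and $d_4=1$. Now use (7) and the argument of Case 2. □

## 3. Further Results for Systems with Several Roots

In this section a real algebra is extended to $\mathbb C^n$. This does not affect the validity of (3).

**Theorem 10.** *Let the quadratic map $F$ have a root $\eta\in\mathbb C^n$ other than the simple root $\xi$.*

*(a) If the algebra is power-associative, then $p^*=\infty$. Otherwise $p^*=4$.*

*(b) If $p^*>4$, then $K=F'(\xi)^{-1}F'(\eta)$ satisfies $K^3=K$.*

*(c) If $F$ has $2^n$ simple complex roots, then $p^*>4$ if and only if the system decouples, in the sense that in some basis of $\mathbb C^n$,*

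$$F'(\xi)^{-1}F(\xi+x)=(x_1+x_1^2,\dots,x_n+x_n^2). \tag{20}$$

*Proof.* The vector $c=\xi-\eta\ne0$ satisfies $c^2=c$. Thus (3) can hold only with $\mu=1$, and (a) follows from Theorems 4 and 7 and Albert's theorem.

If $p^*>4$, substituting $c,c,c,y$ in (8) gives $L_c(L_c-I)(2L_c-I)=0$. Since $K=I-2L_c$, this proves (b).

For (c), the algebra of (20) is associative, so $p^*=\infty$. Conversely, let $p^*>4$. We use Albert's decomposition with respect to an idempotent [10]. The simple roots give $2^n$ idempotents $c$, including $0$, for which $I-2L_c$ is invertible. For each of them $L_c^2=L_c$. If $cy=\lambda y$ and $cz=\nu z$ with $\lambda,\nu\in\{0,1\}$, substituting $c,c,y,z$ in (8) gives

$$2(1-\lambda-\nu)\,c(yz)=(3\lambda+3\nu-8\lambda\nu)\,yz.$$

Hence the two eigenspaces of $L_c$ are subalgebras whose mutual products vanish. They are therefore ideals.

Write $\mathbb C^n$ as a direct sum of as many nonzero ideals as possible. By maximality, $L_c$ is zero or the identity on each summand. Each component of $c$ is consequently zero or the unit of that summand. To obtain $2^n$ idempotents in this way, there must be $n$ summands with a unit. Each is then one-dimensional, and their units form the required basis. □

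## 4. Test Systems

All values below are obtained by exact calculation.

*Example 11 (order four and the best error constant).* Consider the real system

$$x_1+x_1^2-x_2^2=0,\qquad x_2-2x_1x_2=0, \tag{21}$$

with $\xi=0$. Identify $x$ with $\zeta=x_1+ix_2$. The algebra product is the conjugate of the complex product, so $x^2x^2=\zeta^4$ and $x^4=\zeta\bar\zeta^{\,3}$. Thus $p^*=4$. By (7), every fourth-order weight satisfies, in the Euclidean norm,

$$\limsup_{x\to0}\frac{\|E(x)\|}{\|x\|^4}=1+|d_4|.$$

For the scalar equation $x+x^2=0$, the corresponding constant is $|1-d_4|$.

**Table 1:** Fourth-order error constants.

| Weight | $d_4$ | Scalar equation | System (21) |
|---|---|---|---|
| Jarratt | $0$ | $1$ | $1$ |
| Method 1 of [2] | $-14/9$ | $23/9$ | $23/9$ |
| Methods 2, 4, 5 of [2] | $-2$ | $3$ | $3$ |
| Method 3 of [2] | $10/9$ | $1/9$ | $19/9$ |
| Method 6 of [2] | $-65/36$ | $101/36$ | $101/36$ |
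| $W_E$ | $1$ | $0$ | $2$ |

No weight improves on Jarratt's constant for (21). In particular, the ninefold scalar advantage of Method 3 is lost. For quadratic maps, formula (67) of [2] gives the leading error of that method as $-\frac19C_2^3E^4$. That notation merges two different products, and the correct term is $x^2x^2-\frac{10}9x^4$.

*Example 12 (order six).* With $\xi=0$, consider

$$F(x)=\big(x_1,\ x_2+x_1^2,\ x_3+2x_1x_2,\ x_4+2x_1x_3+\mu x_2^2,\ x_5+2\mu x_2x_4+4x_3^2\big).$$

Direct multiplication gives

$$
\begin{aligned}
x^4&=\big(0,0,0,\ x_1^4,\ 4x_1^3x_3+(2\mu+\mu^2)x_1^2x_2^2\big),\\
x^2x^2&=\big(0,0,0,\ \mu x_1^4,\ 4\mu x_1^3x_3+(2\mu^2+16)x_1^2x_2^2\big),
\end{aligned}
$$

and $x^3x^3=(0,0,0,0,4x_1^6)$. Hence $p^*=6$ if $\mu^3=16$, and $p^*=4$ for every other $\mu$.

The exceptional value $\mu=4$ also occurs. For

$$F(x)=\big(x_1,\ x_2+x_1^2,\ x_3+2x_1x_2,\ x_4+2x_1x_3+4x_2^2,\ x_5+2x_2x_3,\ x_6+2x_1x_5-2x_2x_4-2x_3^2\big),$$

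we find

$$x^2x^2=4x^4=4\big(0,0,0,\ x_1^4,\ x_1^3x_2,\ -x_1^3x_3-4x_1^2x_2^2\big).$$

The last component of $x^3x^3$ is $-2x_1^6$, so again $p^*=6$.

*Example 13 (matrix square roots).* Consider $X^2=B^2$ in real square matrices, at a symmetric positive definite root $\xi=B$. If $B=sI$, the algebra product is $(XY+YX)/(4s)$. It is power-associative, so $p^*=\infty$.

Otherwise $B$ has eigenvalues $s_1\ne s_2$. Changing the sign of $s_1$ gives another root, for which $K$ has the eigenvalue $(s_2-s_1)/(s_2+s_1)\notin\{0,1,-1\}$. By Theorem 10(b), $p^*=4$.

*Example 14 (Example 11 of [2]).* Consider

$$x_ix_j+x_4(x_i+x_j)=0\quad(1\le i<j\le3),\qquad x_1x_2+x_1x_3+x_2x_3=1,$$

with $\xi=3^{-1/2}(1,1,1,-\frac12)$ and second root $-\xi$. For $b=(0,0,0,1)$ and $y=(1,-1,0,0)$, we have $b^2=0$ and $by=\sqrt3\,y$. Power-associativity would give $L_b^3=0$ by (8). Hence $p^*=4$.

However, the starting point used in [2] lies in the plane $x_1=x_2=x_3$. This plane is an associative subalgebra, spanned by the unit $2\xi$ and $b$. On it, Method 3 has leading error $-x^4/9$, and $W_E$ is exact near $\xi$. A test from that plane therefore cannot reveal the difference between the scalar and vector error equations.

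*Example 15 (a cubic system).* The restriction to degree two is needed. Let $F(x)=(x_1+x_1^2,\ x_2+x_2^3)$ and $\xi=0$. Order at least four in the first component forces $w=1+z+2z^2+O(z^3)$. The second component then has error $(3a/2-1)x_2^3+O(x_2^5)$, which forces $a=2/3$.

In that component $u=x_2-2x_2^3+6x_2^5+\cdots$ and $(1-t)/(2a)=2x_2^2-8x_2^4+\cdots$. Its error is therefore $-2x_2^5+O(x_2^7)$, whatever the remaining coefficients of $w$. Thus $p^*=5$, attained by $W_E$.

## 5. Conclusion

At a simple root of a quadratic system, the best order of the family (2) over all analytic weights is four, six, or infinity. The value is determined by the three products $x^2x^2$, $x^4$, and $x^3x^3$, and it is always attained. For $n$ quadratic equations with $2^n$ simple complex roots, no weight exceeds order four unless the system decouples over $\mathbb C$. For cubic systems we do not know whether the finite values of the maximal order are bounded independently of the dimension.
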